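# Sharp dimension-free Lipschitz bounds for neighborhood preserving layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighborhood preserving layer sends a query to a weighted average of the outputs stored at reference points within distance $r$. Liu, Malon, Xue and Kruus bounded the derivative of such a layer at one fixed query, for a large random sample. We replace this by a deterministic global bound. If the stored outputs have diameter at most $D$ and the queries lie within $\rho<r$ of the reference set, weights computed by a convex quadratic program give Lipschitz constant $D/(r-\rho)$ when $r\le3\rho$. This constant is optimal in every dimension. For $r>3\rho$ we lose at most a factor $\sqrt{3/2}$. For Lipschitz data and $\kappa$-approximate nearest neighbors, the optimal loss is exactly $(\kappa+1)/(\kappa-1)$, which is a sharp local form of Kirszbraun's theorem. For $\ell_\infty$ perturbations in dimension $p$, the optimal dependence on $p$ is $\sqrt{\log p}$. In contrast, weights that ignore the stored outputs lose a factor of order $\sqrt p$ already in the Euclidean norm.

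**keywords:** Adversarial Robustness; Nearest Neighbors; Lipschitz Extension; Lipschitz Selection; Markov Type.

## 1 Introduction

Small changes of an input can change the prediction of a neural network (Szegedy et al., 2013), and Lipschitz bounds are a standard way to exclude this (Hein and Andriushchenko, 2017). Liu et al. (2021) proposed to control the dimension reduction step of a network by averaging over neighbors. Their layer stores pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R^d$, $1\le i\le N$, and returns

$$
f_h(x)=\frac{\sum_{i:|x-x_i|\le r}h(|x-x_i|)\,y_i}{\sum_{i:|x-x_i|\le r}h(|x-x_i|)}. \tag{1}
$$

Their Theorem 1 assumes that the $x_i$ are sampled from a bounded density and that $|y_i|\le C_4$. It states that at a fixed query, with probability tending to one as $N\to\infty$, the directional derivatives of $f_h$ are at most $2C_4C_2/C_1$ plus an arbitrarily small error. Here $C_1$ and $C_2$ bound local means of $h$ and $|h'|$. This does not yet control an attack. The attacker chooses the query after the sample is drawn, and $f_h$ jumps when a reference point enters the ball. We ask for the best *global* Lipschitz constant of a layer that averages only over neighbors.

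One line of earlier work keeps the averaging local. Dugundji (1951) extended continuous maps by convex combinations of values at approximate nearest points. Lee and Naor (2005) obtained Lipschitz extensions by local averaging, with loss $O(\sqrt p)$ or $O(\sqrt{\log N})$ for Euclidean inputs. Naor and Ren (2025) improved this to the square root of the doubling dimension of the reference set. These weights do not depend on the outputs, and they work for all Banach targets. The general theory of Lipschitz selections (Fefferman and Shvartsman, 2018) does use the outputs, but its constants depend on their dimension.

A second line of work obtains better constants for Euclidean outputs, without asserting locality. Kirszbraun (1934) showed that Euclidean inputs incur no loss. Ball (1992) and Naor et al. (2006) treated spaces of Markov type 2, including $\ell_q$ for $2\le q<\infty$. Johnson and Lindenstrauss (1984) obtained loss $O(\sqrt{\log N})$ in every metric space. Constructive forms of Kirszbraun's theorem are due to Bauschke and Wang (2010) and Azagra et al. (2018). See Zaichyk et al. (2019) and Murari et al. (2026) for uses in learning.

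We show that the locality of the first line is compatible with the bounds of the second. For Euclidean inputs we remove all dependence on $p$, $d$, $N$ and the intrinsic dimension, and we find exact constants (Theorems 1 and 2). For other inputs we prove local versions of the $\ell_q$ and Johnson–Lindenstrauss extension theorems (Theorem 3). Our weights depend on the stored outputs, and Theorem 4 shows that this change to (1) is necessary.

Section 2 fixes the model, and Section 3 defines the layer. Section 4 contains the theorems and their proofs. Section 5 works through an example, and Section 6 concludes.

## 2 Model setup and background

### 2.1 Model setup

The reference points $x_1,\dots,x_N$ lie in a metric space $(\mathcal M,\operatorname{dist})$, and their outputs $y_i$ lie in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\Delta_N$ for the probability simplex. Put

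$$
\delta(x)=\min_i\operatorname{dist}(x,x_i),\qquad U_\rho=\{x:\delta(x)\le\rho\}.
$$

**Definition 1.** Let $0<\rho<r$ and $\kappa>1$. A map $f$ is an *$(r,\rho)$-layer* if

$$
f(x)\in\operatorname{conv}\{y_i:\operatorname{dist}(x,x_i)\le r\}\qquad\text{for all }x\in U_\rho .
$$

It is a *$\kappa$-layer* if

$$
f(x)\in\operatorname{conv}\{y_i:\operatorname{dist}(x,x_i)\le\kappa\delta(x)\}\qquad\text{for all }x\in\mathcal M .
$$

The map (1), with $h>0$, is an $(r,\rho)$-layer. A $\kappa$-layer adapts its radius to the query.

### 2.2 Adversarial attack

A network has the form $g_3\circ f\circ g_1$, where $g_1$ is an encoder with values in $\mathcal M$ and $g_3$ returns class scores. The attacker knows all three maps and may move the input anywhere in a small ball. We therefore need bounds that hold for all pairs of queries at once. Besides the Euclidean norm we consider $\ell_q$ norms, in particular the $\ell_\infty$ norm used in the attack of Madry et al. (2017).

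## 3 A neighborhood preserving layer with optimized weights

In this section $\mathcal M$ is Euclidean $\mathbb R^p$. For $w\in\Delta_N$, put $\bar x_w=\sum_iw_ix_i$ and $\bar y_w=\sum_iw_iy_i$. Given $\beta,\lambda>0$, define

$$
Q_x(w)=\beta\sum_iw_i|x_i-x|^2+\lambda|\bar x_w-x|^2-\sum_iw_i|y_i-\bar y_w|^2 . \tag{2}
$$

The last sum equals $\sum_iw_i|y_i|^2-|\bar y_w|^2$, so $Q_x$ is a convex quadratic function on $\Delta_N$. The layer is

$$
f(x)=\bar y_w,\qquad\text{where }w\text{ minimizes }Q_x\text{ on }\Delta_N . \tag{3}
$$

Terms like the first two in (2) occur in local coordinate coding (Yu et al., 2009). For $\Lambda$-Lipschitz data and $\beta=\lambda=\Lambda^2$, formula (3) is the finite form of the extension of Azagra et al. (2018). What we add is that a suitable $\beta>\lambda$ forces every minimizer to vanish outside the prescribed neighborhood, at the least possible cost in the Lipschitz constant. Consequently a forward pass only has to retrieve the neighbors of $x$ and solve (2) on them.

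## 4 Theoretical analysis

We first treat Euclidean inputs, then other metrics, then lower bounds. Each upper bound uses one of the following assumptions, with $D,\Lambda>0$. Nothing is assumed about how the reference points were obtained.

**Assumption 1.** $|y_i-y_j|\le D$ for all $i,j$.

**Assumption 2.** $|y_i-y_j|\le\Lambda\operatorname{dist}(x_i,x_j)$ for all $i,j$.

**Lemma 1.** *The value (3) does not depend on the choice of minimizer, and $f$ is $\frac{\beta+\lambda}{2\sqrt\lambda}$-Lipschitz on $\mathbb R^p$.*

*Proof.* Up to a term independent of $i$, the $i$th partial derivative of $Q_x$ at $w$ is

$$
c_i(x,w)=\beta|x_i-x|^2+2\lambda\langle\bar x_w-x,x_i-x\rangle-|y_i-\bar y_w|^2 . \tag{4}
$$

Let $w,w'$ be minimizers for $x,x'$. Adding their first-order optimality conditions gives

$$
\sum_i\big(c_i(x,w)-c_i(x',w')\big)(w_i-w_i')\le0 .
$$

Put $v=\bar x_w-\bar x_{w'}$. Expanding, and using $\sum_i(w_i-w_i')=0$, we obtain

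$$
|\bar y_w-\bar y_{w'}|^2\le(\beta+\lambda)\langle x-x',v\rangle-\lambda|v|^2\le\frac{(\beta+\lambda)^2}{4\lambda}|x-x'|^2 .
$$

The case $x=x'$ gives the first assertion. ∎

The next lemma locates the nonzero weights. Fix $x$ and a minimizer $w$, and write

$$
a_i=x_i-x,\qquad a=\sum_jw_ja_j,\qquad E=\sum_jw_j|a_j|^2,\qquad V=\sum_jw_j|y_j-\bar y_w|^2,\qquad\delta=\delta(x).
$$

Then $E\ge\max(|a|^2,\delta^2)$. Comparing $w$ with the unit weight on a nearest reference point gives

$$
Q_x(w)=\beta E+\lambda|a|^2-V\le(\beta+\lambda)\delta^2 . \tag{5}
$$

**Lemma 2.** *If $w_i>0$, then*

$$
\beta\big(|a_i|^2+E\big)+2\lambda\langle a,a_i\rangle\le2(\beta+\lambda)\delta^2+\sum_jw_j|y_i-y_j|^2 .
$$

*Proof.* By optimality, the numbers (4) are equal on the support of $w$. Hence $c_i=\sum_jw_jc_j$, which reads

$$
\beta|a_i|^2+2\lambda\langle a,a_i\rangle-|y_i-\bar y_w|^2=\beta E+2\lambda|a|^2-V .
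$$

Since $\sum_jw_j|y_i-y_j|^2=|y_i-\bar y_w|^2+V$, this is the same as

$$
\beta\big(|a_i|^2+E\big)+2\lambda\langle a,a_i\rangle=2Q_x(w)+\sum_jw_j|y_i-y_j|^2 .
$$

Now apply (5). ∎

**Theorem 1.** *Let $\mathcal M$ be Euclidean $\mathbb R^p$, let Assumption 1 hold, and let $0<\rho<r$.*

*(i) If $r\le3\rho$, take $\lambda=\frac{D^2}{(r+\rho)^2}$ and $\beta=\frac{r+3\rho}{r-\rho}\lambda$. Then (3) is an $(r,\rho)$-layer, and*

$$
|f(x)-f(x')|\le\frac{D}{r-\rho}\,|x-x'|\qquad\text{for all }x,x'\in\mathbb R^p .
$$

*(ii) If $r>3\rho$, take $\lambda=\frac{3D^2}{8(r^2-3\rho^2)}$ and $\beta=3\lambda$. Then the same holds with the constant $\sqrt{3/2}\,D/(r-\rho)$.*

*(iii) For all $r,\rho,p,d$ and every $T<D/(r-\rho)$, there are data satisfying Assumption 1 for which no $(r,\rho)$-layer is $T$-Lipschitz on $U_\rho$.*

**Remark 1.** The bound $|y_i|\le C_4$ of Liu et al. gives $D=2C_4$, so (i) gives the constant $2C_4/(r-\rho)$. It holds for every finite reference set and all pairs of queries, with no error term and no exceptional event. In their sampling model, $U_\rho$ contains the whole compact support of the distribution with probability tending to one.

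*Proof.* Let $x\in U_\rho$ and $w_i>0$. Put $s=|a_i|$. We must show that $s\le r$.

Set $t=\max(|a|,\rho)$. From $E\ge\max(|a|^2,\delta^2)$ and $\delta\le\rho$ we get $E\ge t^2-(\rho^2-\delta^2)$. Lemma 2 then gives

$$
\begin{aligned}
\psi(s,t):=\beta s^2-2\lambda st+\beta t^2&\le D^2+2(\beta+\lambda)\delta^2+\beta(\rho^2-\delta^2)\\
&\le D^2+2(\beta+\lambda)\rho^2 .
\end{aligned}\tag{6}
$$

(i) The parameters satisfy

$$
\psi(r,\rho)=D^2+2(\beta+\lambda)\rho^2,\qquad\beta\rho-\lambda r=\lambda\frac{(3\rho-r)(r+\rho)}{r-\rho}\ge0,\qquad\beta r-\lambda\rho>0 .
$$

The function $\psi$ is convex because $\beta>\lambda$. Therefore

$$
\psi(s,t)\ge\psi(r,\rho)+2(\beta r-\lambda\rho)(s-r)+2(\beta\rho-\lambda r)(t-\rho).
$$

Since $t\ge\rho$, comparison with (6) gives $s\le r$. Also $\beta+\lambda=2\lambda\frac{r+\rho}{r-\rho}$, so the constant in Lemma 1 is $D/(r-\rho)$.

(ii) Minimizing over $t$ gives $\psi(s,t)\ge\frac83\lambda s^2$. The right side of (6) equals $D^2+8\lambda\rho^2=\frac83\lambda r^2$, so again $s\le r$. The constant in Lemma 1 is

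$$
2\sqrt\lambda=\sqrt{\frac32}\,\frac{D}{\sqrt{r^2-3\rho^2}},
$$

and $r^2-3\rho^2\ge(r-\rho)^2$ because $r\ge2\rho$.

(iii) On a line take $x_1=0$ and $x_2=r+\rho+\eta$ with $\eta>0$, and let $|y_1-y_2|=D$. The queries $\rho$ and $r+\eta$ lie in $U_\rho$, and each has only one reference point within distance $r$. Every $(r,\rho)$-layer sends them to $y_1$ and $y_2$, so its Lipschitz constant is at least $D/(r-\rho+\eta)$. Take $\eta$ small. ∎

When the stored outputs vary slowly, the same program works at all scales simultaneously.

**Theorem 2.** *Let $\mathcal M$ be Euclidean $\mathbb R^p$, let Assumption 2 hold, and let $\kappa>1$. Take $\lambda=\Lambda^2$ and $\beta=\frac{\kappa+3}{\kappa-1}\Lambda^2$. Then (3) is a $\kappa$-layer, $f(x_i)=y_i$ for all $i$, and*

$$
\operatorname{Lip}(f)\le\frac{\kappa+1}{\kappa-1}\,\Lambda .
$$

*For every $\kappa$, $p$ and $d$, this constant is the best possible for $\kappa$-layers.*

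*Proof.* Rescale the outputs so that $\Lambda=1$. Lemma 1 gives the constant $(\beta+1)/2=(\kappa+1)/(\kappa-1)$.

By Assumption 2,

$$
V=\tfrac12\sum_{j,k}w_jw_k|y_j-y_k|^2\le\tfrac12\sum_{j,k}w_jw_k|a_j-a_k|^2=E-|a|^2 .
$$

Thus (5) gives $(\beta-1)E+2|a|^2\le(\beta+1)\delta^2$. Since $E\ge\delta^2$, it follows that $|a|\le\delta$.

Let $w_i>0$ and $s=|a_i|$. Assumption 2 also gives $\sum_jw_j|y_i-y_j|^2\le s^2-2\langle a,a_i\rangle+E$. Inserting this in Lemma 2, we get

$$
(\beta-1)(s^2+E)+4\langle a,a_i\rangle\le2(\beta+1)\delta^2 .
$$

Using $E\ge\delta^2$ and $|a|\le\delta$,

$$
0\ge(\beta-1)s^2-4\delta s-(\beta+3)\delta^2=(\beta-1)(s+\delta)(s-\kappa\delta).
$$

Hence $s\le\kappa\delta$. The case $\delta=0$ gives $f(x_i)=y_i$.

For optimality, take the reference points $0,1$ on a line, with outputs $0,1$. Every $\kappa$-layer equals $0$ on $[0,\frac1{\kappa+1})$ and equals $1$ on $(\frac\kappa{\kappa+1},1]$. The gap between these intervals has length $\frac{\kappa-1}{\kappa+1}$. ∎

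Because $N$, $p$ and $d$ do not appear in the bound, it passes to infinite sets.

**Corollary 1.** *Let $H,H'$ be Hilbert spaces, let $X\subset H$ be nonempty and closed, and let $y:X\to H'$ be $1$-Lipschitz. For every $\kappa>1$ there is a $\frac{\kappa+1}{\kappa-1}$-Lipschitz extension $f:H\to H'$ such that*

$$
f(x)\in K(x):=\overline{\operatorname{conv}}\,\{y(z):z\in X,\ |x-z|\le\kappa\operatorname{dist}(x,X)\}\qquad\text{for all }x\in H .
$$

*Proof.* Each $K(x)$ is nonempty and weakly compact. For a finite $S\subset H$ and $1<\kappa'<\kappa$, let $F(S,\kappa')$ consist of those $f\in\prod_xK(x)$ that are $\frac{\kappa'+1}{\kappa'-1}$-Lipschitz on $S$. This set is closed in the product of the weak topologies.

Choose a finite $X'\subset X$ with $\kappa'\operatorname{dist}(x,X')\le\kappa\operatorname{dist}(x,X)$ for all $x\in S$. Theorem 2, applied to $X'$ and $\kappa'$ in the spans of $S\cup X'$ and $y(X')$, shows that $F(S,\kappa')$ is nonempty. Any finite intersection of these sets contains another one. By Tychonoff's theorem they have a common element, which is the required map. ∎

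We now turn to other metrics, for which there is no inner product to expand. Say that $\mathcal M$ has *maximal Markov type 2 with constant $M\ge1$* if every stationary reversible Markov chain $(Z_t)$ on a finite subset of $\mathcal M$ satisfies

$$
\mathbb E\max_{t\le n}\operatorname{dist}(Z_t,Z_0)^2\le M^2n\,\mathbb E\operatorname{dist}(Z_1,Z_0)^2\qquad\text{for all }n\ge1 . \tag{7}
$$

The next lemma follows from the martingale argument of Naor et al. (2006), which we recall in order to fix the constants.

**Lemma 3.** *For $2\le q\le\infty$, the space $\ell_q^p$ satisfies (7) with $M=17\sqrt{\min(q,2+\log p)}$.*

*Proof.* First let $q<\infty$. Martingale differences in $\ell_q$ satisfy

$$
\mathbb E\Big\|\sum_j\xi_j\Big\|_q^2\le(q-1)\sum_j\mathbb E\|\xi_j\|_q^2 .
$$

This is Pisier's inequality (Naor et al., 2006, Theorem 4.2) with the smoothness constant $\sqrt{q-1}$ of $\ell_q$. Put

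$$
\sigma^2=\mathbb E\|Z_1-Z_0\|_q^2,\qquad\Sigma=\sigma\sqrt{(q-1)n},\qquad b(z)=\mathbb E[Z_1-Z_0\mid Z_0=z].
$$

Let $\xi_j=Z_{j+1}-Z_j-b(Z_j)$ and $\xi_j'=Z_j-Z_{j+1}-b(Z_{j+1})$. These are martingale differences in forward and reversed time respectively, with $L^2$ norms at most $2\sigma$. Moreover,

$$
2(Z_t-Z_0)=\sum_{j<t}\xi_j-\sum_{j<n}\xi_j'+\sum_{t\le j<n}\xi_j'+\big(b(Z_0)-b(Z_t)\big).
$$

Take the maximum norm of each of the four terms over $1\le t\le n$. Their $L^2$ norms are at most $4\Sigma$, $2\Sigma$, $4\Sigma$ and $\sigma+\sigma\sqrt n\le2\Sigma$, where the first and third bounds use Doob's inequality. Thus (7) holds with constant $6\sqrt{q-1}$.

If $q>q_0=2+\log p$, including $q=\infty$, then $\|v\|_q\le\|v\|_{q_0}\le e\|v\|_q$. So (7) holds with constant $6e\sqrt{q_0}\le17\sqrt{q_0}$. ∎

The main step is a selection lemma. Passing to a reversible chain by duality is an idea of Ball (1992). To keep the selection local, we stop the chain when it leaves a ball.

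**Lemma 4.** *Suppose $\mathcal M$ satisfies (7). Let $U\subset\mathcal M$, $s>0$ and $A,B\ge0$. Let $y:U\to\mathbb R^d$ take finitely many values and satisfy $|y(x)-y(x')|\le A+B\operatorname{dist}(x,x')$. Then there is a map $f:U\to\mathbb R^d$ with*

$$
f(x)\in K(x):=\operatorname{conv}\{y(x'):x'\in U,\ \operatorname{dist}(x,x')\le s\},\qquad\operatorname{Lip}(f)\le2M\Big(\frac As+2B\Big).
$$

*Proof.* The sets $K(x)$ are compact, and they only shrink when $U$ is replaced by a subset. By Tychonoff's theorem we may therefore assume that $U$ is finite, with at least two points.

For $g\in\prod_xK(x)$ and a symmetric probability vector $\pi$ on ordered pairs of distinct points, put

$$
\mathcal E(g,\pi)=\sum_{x\ne x'}\pi_{xx'}\frac{|g(x)-g(x')|^2}{\operatorname{dist}(x,x')^2}.
$$

This is convex in $g$ and linear in $\pi$, so the minimax theorem gives a saddle point $(f,\pi)$. Let $L=\operatorname{Lip}(f)$. Since $\pi$ maximizes $\mathcal E(f,\cdot)$, we have $|f(x)-f(x')|=L\operatorname{dist}(x,x')$ whenever $\pi_{xx'}>0$. Since $f$ minimizes $\mathcal E(\cdot,\pi)$, moving $f(x)$ toward a point $v\in K(x)$ gives

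$$
\sum_{x'\ne x}\frac{\pi_{xx'}}{\operatorname{dist}(x,x')^2}\,\langle f(x')-f(x),\,f(x)-v\rangle\ge0 . \tag{8}
$$

Put $\pi_x=\sum_{x'}\pi_{xx'}$ and $\eta=s^2/(2M^2n)$, where $n$ is so large that $\eta\le\min_{x\ne x'}\operatorname{dist}(x,x')^2$. On $\{x:\pi_x>0\}$, define a chain that moves from $x$ to $x'\ne x$ with probability

$$
\frac{\eta\,\pi_{xx'}}{\pi_x\operatorname{dist}(x,x')^2},
$$

and otherwise stays at $x$. It is reversible with respect to $(\pi_x)$. From every state $x$,

$$
\mathbb E_x\operatorname{dist}(Z_1,x)^2=\eta,\qquad\mathbb E_x|f(Z_1)-f(x)|^2=L^2\eta .
$$

Expanding the square and using (8), we obtain

$$
\mathbb E_x|f(Z_1)-v|^2\ge|f(x)-v|^2+L^2\eta\qquad\text{for all }v\in K(x). \tag{9}
$$

Start the chain from $(\pi_x)$. Let $\tau$ be the smaller of $n$ and the first time $t$ at which $\operatorname{dist}(Z_t,Z_0)>s$. By (7), $\mathbb E\max_{t\le n}\operatorname{dist}(Z_t,Z_0)^2\le s^2/2$. Hence $\mathbb P(\tau<n)\le1/2$, and $\mathbb E\tau\ge n/2$.

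For $t<\tau$ we have $y(Z_0)\in K(Z_t)$. Apply (9) with $v=y(Z_0)$, conditionally on $Z_0,\dots,Z_t$, and sum over $t<\tau$. This gives

$$
\mathbb E|f(Z_\tau)-y(Z_0)|^2\ge L^2\eta\,\mathbb E\tau\ge\frac{L^2s^2}{4M^2}.
$$

On the other hand, $f(Z_\tau)\in K(Z_\tau)$ implies

$$
|f(Z_\tau)-y(Z_0)|\le A+Bs+B\operatorname{dist}(Z_\tau,Z_0).
$$

The right side has $L^2$ norm at most $A+2Bs$. Therefore $Ls/(2M)\le A+2Bs$. ∎

**Theorem 3.** *Suppose $\mathcal M$ satisfies (7). Let $0<\rho<r$ and $\kappa>1$.*

*(i) Under Assumption 1 there is an $(r,\rho)$-layer that is $\frac{2MD}{r-\rho}$-Lipschitz on $U_\rho$.*

*(ii) Under Assumption 2 there is a $\kappa$-layer that is $80M\frac{\kappa+1}{\kappa-1}\Lambda$-Lipschitz on $\mathcal M$.*

*For $\ell_q^p$ with $2\le q\le\infty$, one may take $M=17\sqrt{\min(q,2+\log p)}$. In an arbitrary metric space, (i) and (ii) hold with $M$ replaced by $17\sqrt{2+\log N}$.*

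**Remark 2.** For fixed $q<\infty$, these bounds do not grow with $p$, $d$ or $N$. Unlike Theorems 1 and 2, the proof gives existence and not a formula for the layer.

*Proof.* For each $x$ choose a nearest reference point, and let $y(x)$ be its output.

(i) Apply Lemma 4 with $U=U_\rho$, $s=r-\rho$, $A=D$ and $B=0$. If $x'\in U_\rho$ is within $s$ of $x$, then the reference point chosen for $x'$ is within $r$ of $x$. So the selection is an $(r,\rho)$-layer.

(ii) We glue selections over dyadic scales, as is usual for Whitney-type extensions (compare Lee and Naor, 2005). Put $\varepsilon=\frac{\kappa-1}{\kappa+1}$, and note that

$$
|y(x)-y(x')|\le\Lambda\big(\delta(x)+\delta(x')+\operatorname{dist}(x,x')\big). \tag{10}
$$

For $j\in\mathbb Z$, apply Lemma 4 on $W_j=\{x:2^{j-2}\le\delta(x)\le2^{j+2}\}$, with $s=\varepsilon2^{j-2}$, $A=\Lambda2^{j+3}$ and $B=\Lambda$. This gives a map $f_j$ with $\operatorname{Lip}(f_j)\le68M\Lambda/\varepsilon$. The value $f_j(x)$ is an average over reference points whose distance to $x$ is at most

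$$
\delta(x)+2s\le(1+2\varepsilon)\delta(x)\le\min(\kappa,3)\,\delta(x).
$$

In particular $|f_j(x)-y(x)|\le4\Lambda\delta(x)$.

Where $\delta(x)>0$, put $\varphi_j(x)=\max(0,1-|\log_2\delta(x)-j|)$ and $f=\sum_j\varphi_jf_j$. Where $\delta(x)=0$, put $f=y$. The $\varphi_j$ sum to one, so $f$ is a $\kappa$-layer and $|f-y|\le4\Lambda\delta$.

Take $x,x'$ with $\delta(x')\le\delta(x)$, and let $\ell=\operatorname{dist}(x,x')$. If $\ell\ge\delta(x)/2$, the last bound and (10) give $|f(x)-f(x')|\le21\Lambda\ell$.

Otherwise $\delta(x')>\delta(x)/2$, so both points lie in $W_j$ whenever $\varphi_j(x)+\varphi_j(x')>0$. Summing over these $j$,

$$
f(x)-f(x')=\sum_j\varphi_j(x)\big(f_j(x)-f_j(x')\big)+\sum_j\big(\varphi_j(x)-\varphi_j(x')\big)\big(f_j(x')-y(x')\big).
$$

We also have

$$
\sum_j|\varphi_j(x)-\varphi_j(x')|\le2\log_2\frac{\delta(x)}{\delta(x')}\le\frac{3\ell}{\delta(x')}.
$$

Hence $|f(x)-f(x')|\le(68M/\varepsilon+12)\Lambda\ell\le80M\Lambda\ell/\varepsilon$.

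The assertion for $\ell_q^p$ follows from Lemma 3. For an arbitrary metric space, let $\Psi(x)=(\operatorname{dist}(x,x_i))_{i\le N}\in\ell_\infty^N$. This map is $1$-Lipschitz, and $\|\Psi(x)-\Psi(x_i)\|_\infty=\operatorname{dist}(x,x_i)$. Construct the layer for the data $(\Psi(x_i),y_i)$ and compose it with $\Psi$. ∎

Next we compare with weights that ignore the outputs, and we show that the growth in Theorem 3 is necessary. The method is classical: average a derivative and apply a linear factorization bound (compare Johnson and Lindenstrauss, 1984). We use the little Grothendieck inequality (see Pisier, 2012, Section 5). It states that every real linear map $T:\ell_\infty^m\to\ell_2^k$ and all vectors $v_j\in\mathbb R^m$ satisfy

$$
\sum_j|Tv_j|^2\le\frac\pi2\,\|T\|^2\max_{i\le m}\sum_jv_j(i)^2 . \tag{11}
$$

**Lemma 5.** *Let $g$ be a Lipschitz map from the Euclidean ball $B_R\subset\mathbb R^k$ to $\mathbb R^k$ with $|g(u)-u|\le R/2$. Let $G$ be the average of its Jacobian matrix over $B_R$. If $G$ or $G^\top$ equals $TJ$, where $J:\ell_2^k\to\ell_\infty^m$ and $T:\ell_\infty^m\to\ell_2^k$, then $\|T\|\|J\|\ge\sqrt{k/(2\pi)}$.*

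*Proof.* By the divergence theorem, $\operatorname{tr}G$ is $k/R^2$ times the average of $\langle g(u),u\rangle$ over the sphere $|u|=R$. So $\operatorname{tr}G\ge k/2$, and the Frobenius norm of $G$ is at least $\sqrt k/2$. By (11) with $v_j=Je_j$, this norm is at most $\sqrt{\pi/2}\,\|T\|\|J\|$. ∎

**Theorem 4.** *Let $0<\rho<r$.*

*(i) Take any reference set in Euclidean $\mathbb R^p$ for which $U_\rho$ contains a ball of radius $2r$. Let $w:U_\rho\to\Delta_N$ be any rule with $w_i(x)=0$ when $|x-x_i|>r$. Then there are outputs $y_i\in\{-1,1\}$ for which $\sum_iw_i(x)y_i$ has Lipschitz constant at least $\sqrt p/(8r)$.*

*(ii) Let $2\le q\le\infty$, and let $k\ge1$ be an integer with $5^k\le\min(p,e^q)$. There are data in $\ell_q^p\times\mathbb R^k$ with $N\le(67r/\rho)^k$, $D=12r$ and $\Lambda=2$, for which every $(r,\rho)$-layer has Lipschitz constant at least $\sqrt k/7$ on $U_\rho$.*

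**Remark 3.** By (i), no choice of kernel in (1) can give Theorem 1. Part (ii) also applies to $\kappa$-layers, since these are $(\kappa\rho,\rho)$-layers. Thus, for fixed $r/\rho$ or $\kappa$, the factor $\sqrt{\min(q,\log p,\log N)}$ given by Theorem 3 has the optimal order.

*Proof.* (i) Center the ball at the origin. Let $L$ be the largest Lipschitz constant over the finitely many sign choices, and assume that it is finite. Then $w$ is $L$-Lipschitz as a map into $\ell_1^N$. Only points with $|x_i|\le3r$ receive weight on $B_{2r}$, so we discard the others.

The linear map $S:e_i\mapsto x_i$ has norm at most $3r$ from $\ell_1$ to $\ell_2$, and $g=Sw$ satisfies $|g(x)-x|\le r$. Its average Jacobian over $B_{2r}$ is $SW$, where $W$ is the average Jacobian of $w$ and $\|W\|_{2\to1}\le L$. Lemma 5, applied to $W^\top S^\top$, gives $3rL\ge\sqrt{p/(2\pi)}$. Finally, $3\sqrt{2\pi}<8$.

(ii) Choose a $\frac12$-net $\theta_1,\dots,\theta_m$ of the unit sphere of $\mathbb R^k$ with $m\le5^k$. Put $Ju=(\langle u,\theta_j\rangle)_j\in\mathbb R^m\subset\mathbb R^p$. Then

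$$
\tfrac12|u|\le\|Ju\|_\infty\le|u|,\qquad\|v\|_\infty\le\|v\|_q\le e\|v\|_\infty\quad(v\in\mathbb R^m).
$$

Let $u_1,\dots,u_N$ be a $\frac\rho{2e}$-net of $B_{6r}$ with $N\le(1+24er/\rho)^k$. Set $x_i=Ju_i$ and $y_i=u_i$. These data have the stated $N$, $D$ and $\Lambda$.

Let $f$ be an $(r,\rho)$-layer that is $L$-Lipschitz on $U_\rho$. Take $u\in B_{6r}$, and $v\in\mathbb R^m$ with $\|v\|_q\le\rho/2$. Then $Ju+v\in U_\rho$. Every $x_i$ within $r$ of this point satisfies $|u_i-u|\le2(r+\rho/2)\le3r$. Hence $|f(Ju+v)-u|\le3r$.

Convolve $f$ in $\mathbb R^m$ with a smooth probability density supported in $\{\|v\|_q\le\rho/4\}$. The result $\tilde f$ is smooth near $J(B_{6r})$, and its derivative there has norm at most $eL$ from $\ell_\infty^m$ to $\ell_2^k$. The map $g=\tilde f\circ J$ satisfies $|g(u)-u|\le3r$, and its average Jacobian is $TJ$ with $\|T\|\le eL$ and $\|J\|\le1$. Lemma 5 gives $L\ge\sqrt k/(e\sqrt{2\pi})\ge\sqrt k/7$. ∎

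Finally we pass from the layer to the network.

**Definition 2.** Suppose class $c$ has the largest score at an input $z$. The *margin* at $z$ is the gap between this score and the next largest one. The *minimal distortion* is the infimum of $\|z'-z\|$ over inputs $z'$ at which another class scores at least as much as $c$.

**Corollary 2.** *Let $g_1$ be $L_a$-Lipschitz, and let each difference of two scores of $g_3$ be $L_b$-Lipschitz. Let $f$ be a layer from Theorem 1, 2 or 3(ii), with Lipschitz bound $T$. Then every input with margin $\gamma$ has minimal distortion at least $\gamma/(L_aL_bT)$. In particular, if $|y_i|\le C_4$ and $r\le3\rho$, the layer of Theorem 1 has certified radius*

$$
\frac{\gamma\,(r-\rho)}{2C_4L_aL_b}.
$$

*Proof.* Every score difference of the network is $L_aL_bT$-Lipschitz. One of them must decrease by at least $\gamma$ before another class reaches $c$. ∎

## 5 An example

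We report no experiments, but two reference points already show the difference between (1) and (3). On the real line take $x_1=0$, $x_2=r+\rho$, $y_1=0$ and $y_2=D$, with $r\le3\rho$.

For $h(t)=e^{-t}$, the layer (1) vanishes on $[-\rho,\rho)$. At the point $\rho\in U_\rho$ it jumps to $D/(1+e^{r-\rho})$. Its derivative is zero at almost every point of $U_\rho$, yet its Lipschitz constant there is infinite.

For the layer (3), write $w=(1-t,t)$. With the parameters of Theorem 1(i), the derivative of $Q_x$ in $t$ is a positive multiple of $(r-\rho)t-(x-\rho)$. Hence

$$
f(x)=D\,\min\Big\{1,\max\Big\{0,\frac{x-\rho}{r-\rho}\Big\}\Big\}.
$$

Theorem 1(i) says that no data of output diameter $D$, in any dimension, require a larger slope than this ramp.

## 6 Conclusion

Averaging over neighbors admits a global Lipschitz bound that is free of both dimensions and of the sample size, provided that the weights may depend on the stored outputs. For Euclidean inputs, one convex quadratic program attains the exact constant for every approximation factor $\kappa$, and for every fixed radius $r\le3\rho$. For $r>3\rho$ we determine the constant only up to the factor $\sqrt{3/2}$. For $\ell_q$ inputs with $q>2$ we obtain the optimal order in $q$, $p$ and $N$. An efficient formula for that layer remains to be found.
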